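# Risk aggregation with empirical margins: sums, monotone aggregation functions, and a threshold at dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iman–Conover method estimates the distribution of an aggregated risk from a given copula and separate samples of the margins. Mainik (2015) proved convergence for the component sum and noted that his arguments use only its monotonicity. We determine how far good behaviour for sums carries over to other non-decreasing aggregation functions. Suppose that the marginal samples are i.i.d. and mutually independent, and that the copula yields the rate $n^{-1/2}$ for the sum, uniformly over all margins. This forces consistency for every non-decreasing aggregation function if and only if the dimension $d$ is at most three. For $d\ge4$ we construct a singular copula of this kind and a function arbitrarily $C^1$-close to the sum for which the error is at least $1/2$ at every sample size. With absolutely continuous copulas, convergence can be arbitrarily slow. For $d=3$ the error is always $O((\log n)^{-1/6})$, and it can exceed a multiple of $(\log n)^{-8}$. Up to constants, the lower bounds hold for all estimators in the minimax sense.

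## 1 Introduction

An insurer often has data on each of its risks but no joint observations. A copula is then chosen by judgement, and the law of an aggregate $\Psi(X_1,\dots,X_d)$ is computed from this copula and $d$ univariate samples. The usual aggregate is the sum. Reinsurance contracts and random exchange rates lead to other componentwise non-decreasing functions.

### Iman–Conover: from sums to monotone functions

The method of Iman and Conover (1982) reorders the marginal samples so that their ranks agree with those of a simulated copula sample; see also Arbenz et al. (2012). Mainik (2015, Theorems 4.1 and 4.2) proved uniform consistency of the resulting sum distribution for absolutely continuous copulas. He obtained the rate $O_P(n^{-1/2})$ from a growth bound on the density and a *neighbourhood condition*: the $\delta$-neighbourhoods of the level sets of the sum, drawn in the unit cube, must have copula mass $O(\delta)$.

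His Corollary 4.10 extends both results to non-decreasing $\Psi$. For the rate, the proof then needs the neighbourhood condition for the level sets of $\Psi$. In dimension two, essentially every closed lower layer is a sublevel set of the sum for suitable margins (his Lemma 3.1). Checking the condition for sums, uniformly in the margins, therefore covers all $\Psi$. His Remark 3.2(e) leaves open whether that lemma extends to $d>2$.

### Challenge and contribution: how much do sums control?

The natural improvement would be a transfer principle in every dimension: a copula that is harmless for sums with arbitrary margins should be harmless for all monotone aggregation. This could hold even though not every lower layer comes from a sum. We show that it fails, and by how much.

Call a copula *sum-regular* if it satisfies the neighbourhood condition for sums uniformly in the margins, in the form defined in Section 2. Such copulas give the rate $n^{-1/2}$ for sums. For other aggregation functions the picture is as follows.

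| Dimension | Error for a sum-regular copula and non-decreasing $\Psi$ |
|---|---|
| $d=2$ | always $O(n^{-1/2})$ |
| $d=3$ | always $O((\log n)^{-1/6})$, and in some cases at least $c(\log n)^{-8}$ |
| $d\ge4$ | need not tend to zero |

The first row is essentially Mainik's observation. The other two are Theorems 4.1 and 4.2. The upper bound for $d=3$ comes from an inequality valid for every trivariate copula. Section 5 gives an explicit ten-dimensional example with a bilinear $\Psi$.

### Why dimension three is critical

A rough count explains the threshold. At resolution $1/m$, the margins provide about $m$ free parameters, while a level set of $\Psi$ meets a level set of the sum in about $m^{d-2}$ grid cells. For $d\ge4$ there are too few parameters to follow a random surface. For $d=3$ the two numbers match, and the margins can make the surfaces nearly tangent along a curve.

Our random construction adapts the martingale and net argument of Shmerkin and Suomala (2018) to the graph of a $C^1$ function and an infinite-dimensional family of surfaces. The trivariate inequality combines the chain–antichain covering used by Alberti et al. (2005) with a square function estimate of the type due to Dorronsoro (1985).

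The closest geometric results known to us are two. Christ (2020) bounds sublevel sets of sums of univariate functions by a power of $\delta$, for analytic planar 3-webs. Ahn and Fuchs (2020) give a copula that minimizes Kendall's tau without being concentrated on a single additive surface. Their copula is a finite mixture of copulas that are so concentrated, so it is not sum-regular.

### Structure of the paper

Section 2 relates estimation errors to the mass of thin shells. Section 3 studies the sets generated by sums. Section 4 contains the main results and their proofs, Section 5 the explicit example, and Section 6 the conclusions.

## 2 Sample reordering and shells

Let $X$ have copula $C$ and arbitrary margins $\mathbf F=(F_1,\dots,F_d)$, with $d\ge2$. Let $P_C$ be the measure of $C$. An *aggregation function* is a componentwise non-decreasing Borel function $\Psi:\mathbb R^d\to\mathbb R$. We write $\Sigma$ for the sum and $G_\Psi(t)=P(\Psi(X)\le t)$.

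The data are $dn$ independent observations, $n$ from each $F_i$, with order statistics $X_i^{(1:n)}\le\dots\le X_i^{(n:n)}$. Let $U^{(1)},\dots,U^{(n)}$ be an i.i.d. sample from $C$, independent of the data, with marginal ranks $R_i^{(k)}$. The Iman–Conover estimator is
$$
G^*_{\Psi,n}(t)=\frac1n\sum_{k=1}^n1\{\Psi(\tilde X^{(k)})\le t\},\qquad \tilde X_i^{(k)}=X_i^{(R_i^{(k)}:n)}.
$$
We consider three risks:
$$
\mathrm{err}_n(C,\Psi,\mathbf F)=E\|G^*_{\Psi,n}-G_\Psi\|_\infty,\qquad
\mathrm{err}_n(C,\Psi)=\sup_{\mathbf F}\mathrm{err}_n(C,\Psi,\mathbf F),
$$
$$
\mathrm{opt}_n(C,\Psi)=\inf_{\hat\theta}\sup_{\mathbf F}E|\hat\theta-G_\Psi(0)|.
$$
The infimum runs over all estimators, which may be randomized and may depend on $C$ and $\Psi$. Thus $\mathrm{opt}_n(C,\Psi)\le\mathrm{err}_n(C,\Psi)$.

Positive constants $c,K$ may change from line to line. They depend only on $d$ and, in the constructions, on the parameters fixed there. Lebesgue measure is denoted by $\lambda$, and $\mathbf 1=(1,\dots,1)$. A tuple $q=(q_1,\dots,q_d)$ of univariate functions acts componentwise.

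A *lower layer* is a Borel set $L\subset\mathbb R^d$ such that $y\le x\in L$ implies $y\in L$. Let $\mathcal H_d$ be the class of lower layers. Let $\mathcal T_d$ be the subclass of *sum layers* $\{x:\sum_iq_i(x_i)\le0\}$ with non-decreasing $q_i:\mathbb R\to\mathbb R$. Define the *shell*
$$
S_\delta(L)=\{x:\ x-\delta\mathbf 1\in L,\ x+\delta\mathbf 1\notin L\}
$$
and, for a finite measure $\mu$, the moduli
$$
\omega_\Sigma(\mu,\delta)=\sup_{L\in\mathcal T_d}\mu(S_\delta(L)),\qquad
\omega_{\rm mon}(\mu,\delta)=\sup_{L\in\mathcal H_d}\mu(S_\delta(L)).
$$
The copula $C$ is **sum-regular** if $\omega_\Sigma(P_C,\delta)=O(\delta)$.

Since $S_{k\delta}(L)$ is a union of $k$ translates of $S_\delta(L)$, both moduli satisfy
$$
\omega(\mu,s\delta)\le\lceil s\rceil\,\omega(\mu,\delta),\qquad s>0. \tag{1}
$$
Suppose $T_1,\dots,T_d$ are increasing homeomorphisms of $\mathbb R$ with $T_i(s+\delta)-T_i(s)\le\delta'$ for all $s$. Then $T$ preserves both set classes, and
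$$
T(S_\delta(L))\subset S_{\delta'}(TL). \tag{2}
$$
When we apply (2) to homeomorphisms between compact intervals, we extend them to $\mathbb R$ with slope one.

**Lemma 2.1.** *For every copula $C$ and aggregation function $\Psi$,*
$$
\mathrm{err}_n(C,\Sigma)\le K\omega_\Sigma(P_C,n^{-1/2}),\qquad
\mathrm{err}_n(C,\Psi)\le K\omega_{\rm mon}(P_C,n^{-1/2}).
$$

*Proof.* Write the observations as $q_i(V_i^{(k)})$, with quantile functions $q_i$ and independent uniform variables $V_i^{(k)}$. Truncating the arguments of $q_i$ to $[\tau,1-\tau]$ changes $G_\Psi$ by at most $2d\tau$, and changes the data with probability at most $2dn\tau$. Letting $\tau\to0$, we may assume that the $q_i$ are non-decreasing real functions on $\mathbb R$.

We have $\tilde X^{(k)}=q(\tilde V^{(k)})$ for the reordered uniform sample $\tilde V$. Both $\tilde V_i^{(k)}$ and $U_i^{(k)}$ differ from $R_i^{(k)}/n$ by at most a Kolmogorov–Smirnov statistic. Such a statistic exceeds $s$ with probability at most $2e^{-2ns^2}$ (Massart, 1990). Let $J$ be the least positive integer with $\max_k|\tilde V^{(k)}-U^{(k)}|_\infty\le J/\sqrt n$. Then $P(J>j)\le4de^{-j^2/2}$.

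Put $L_t=\{\Psi\circ q\le t\}$. This is a lower layer, and a sum layer if $\Psi=\Sigma$. Let $\omega$ be the corresponding modulus and $P_n$ the empirical measure of the $U^{(k)}$. On $\{J=j\}$, with $\delta=j/\sqrt n$,
$$
P_n(L_t-\delta\mathbf 1)\le G^*_{\Psi,n}(t)\le P_n(L_t+\delta\mathbf 1).
$$
As $G_\Psi(t)=P_C(L_t)$, the uniform error is then at most $j\omega(P_C,n^{-1/2})+D_j$. Here $D_j$ is the larger of the Kolmogorov–Smirnov statistics of the two i.i.d. samples $\Psi(q(U^{(k)}\pm\delta\mathbf 1))$, so $ED_j^2\le2/n$. By Cauchy–Schwarz, the expected error is at most
$$
\omega(P_C,n^{-1/2})\,EJ+\sum_{j\ge1}\sqrt{2P(J=j)/n}\le K\omega(P_C,n^{-1/2})+Kn^{-1/2}.
$$
Finally, the layer $\{u_1\le1/2\}$ shows that $\omega(P_C,n^{-1/2})\ge n^{-1/2}$. ∎

For lower bounds we need a scale on which shifts are hard to detect. Let $\Lambda:[-1,1]\to[0,1]$ be the distribution function with density $\cos^2(\pi z/2)$. Let $\nu_C$ be the law of $Z=(\Lambda^{-1}(U_i))_{i\le d}$ for $U\sim C$. Since $\Lambda^{-1}$ is Hölder continuous with exponent $1/3$, Lemma 2.1, (1) and (2) give
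$$
\mathrm{err}_n(C,\Psi)\le K\omega_{\rm mon}(\nu_C,n^{-1/6}). \tag{3}
$$

**Lemma 2.2.** *Let $\delta_n=(2\pi\sqrt{dn})^{-1}$. For all non-decreasing $q_i:\mathbb R\to\mathbb R$,*
$$
\mathrm{opt}_n(C,\Psi)\ge\tfrac14\,\nu_C\big(S_{\delta_n}(\{\Psi\circ q\le0\})\big).
$$
*In particular, $\omega_\Sigma(\nu_C,\delta_n)\le4\,\mathrm{opt}_n(C,\Sigma)$.*

*Proof.* We use Le Cam's two-point method. Both vectors $q(Z\pm\delta_n\mathbf 1)$ have copula $C$, and their values of $G_\Psi(0)$ differ by the mass $\theta$ of the stated shell.

The square root of the density of $Z_i$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. Hence the laws of $Z_i\pm\delta_n$ have Hellinger distance $\|\sqrt{p_+}-\sqrt{p_-}\|_2\le\pi\delta_n$. Squared Hellinger distances are subadditive over products, so the two laws of the data have total variation distance at most $\pi\delta_n\sqrt{dn}=1/2$. The two risks of any estimator therefore add up to at least $\theta/2$. ∎

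## 3 Complexity of the sum layers

Write $\bar x=\Sigma(x)/d$ and $\operatorname{pr}x=(x_1-x_d,\dots,x_{d-1}-x_d)$. The map $x\mapsto(\operatorname{pr}x,\bar x)$ preserves Lebesgue measure. For a lower layer $L\ne\emptyset,\mathbb R^d$, put
$$
\Phi_L(x)=\inf\{s:x-s\mathbf 1\in L\}.
$$
This function is finite and non-decreasing, and $\Phi_L(x+s\mathbf 1)=\Phi_L(x)+s$. It is therefore 1-Lipschitz for the maximum norm, and $\Phi_L(x)=\bar x-h_L(\operatorname{pr}x)$ for a Lipschitz *height function* $h_L$. Moreover,
$$
\{|\Phi_L|<\delta\}\subset S_\delta(L)\subset\{|\Phi_L|\le\delta\}. \tag{4}
$$
The two excluded layers have empty shells and will be ignored.

Let $\mathcal G=\{h_L:L\in\mathcal T_d\}$. This class is closed under adding constants. Put $W=[-2,2]^{d-1}$, and let $[g]$ denote the truncation of $g$ to $[-1,1]$.

**Lemma 3.1.** *For $0<\tau\le1/2$ there is $\mathcal G_\tau\subset\mathcal G$ with $\log|\mathcal G_\tau|\le K\tau^{-1}\log(1/\tau)$ such that every $g\in\mathcal G$ satisfies $\sup_W|[g]-[g']|\le\tau$ for some $g'\in\mathcal G_\tau$.*

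*Proof.* The grid $\tau\mathbb Z^d\cap[-6,6]^d$ has $m\le13/\tau$ points per axis. The additive functions on it form a vector space of dimension at most $dm$, so their sets of non-positivity have VC dimension at most $dm$. By Sauer's lemma, $\mathcal T_d$ has at most $(m^d+1)^{dm}$ traces on the grid. Choose one layer for each trace.

Let $L,L'$ have the same trace. A point $x$ with $\operatorname{pr}x\in W$ and $|\bar x|\le1$ lies in $[-5,5]^d$. If $x\in L$, rounding $x$ down to the grid shows that $x-\tau\mathbf 1\in L'$. Thus $[h_{L'}]\ge[h_L]-\tau$ on $W$, and the same holds with $L$ and $L'$ exchanged. ∎

Call $B\subset[-1,1]^d$ *$r$-thin* if, for some $i\ne j$, no two points $x,y\in B$ satisfy both $y_i-x_i>r$ and $y_j-x_j>r$. The next lemma is a variant of Mainik's Lemma 3.1.

**Lemma 3.2.** *Every $r$-thin set is contained in $S_{2r}(L)$ for some $L\in\mathcal T_d$.*

*Proof.* The function $\psi(s)=\sup(\{y_j:y\in B,\ y_i\ge s\}\cup\{-2\})$ is non-increasing, so $L=\{x_j\le\psi(x_i)\}$ is a sum layer. It contains $B$. For $x\in B$, thinness gives $\psi(x_i+2r)\le x_j+r$, so $x+2r\mathbf 1\notin L$. ∎

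**Remark 3.3.** For $d=2$, every set $S_\delta(L)\cap[-1,1]^2$ is $2\delta$-thin. Hence $\omega_{\rm mon}\le4\omega_\Sigma$ for measures on $[-1,1]^2$. With Lemma 2.1, this gives the first row of the table.

## 4 Lower bounds and convergence results

Fix $\varepsilon\in(0,1/2]$. Call $\Psi\in C^1(\mathbb R^d)$ an *$\varepsilon$-perturbed sum* if $|\Psi-\Sigma|\le\varepsilon$ and $|\partial_i\Psi-1|\le\varepsilon$ everywhere, for all $i$. In all existence statements of this section, the margins $\mathbf F$ are supported on $[-1,1]$ and have densities there that are bounded away from zero and infinity.

**Theorem 4.1.** *Let $d\ge4$. There is an $\varepsilon$-perturbed sum $\Psi$ with the following properties.*

*(a) For some sum-regular copula $C$ and some margins $\mathbf F$, we have $\Psi(X)=0$ a.s. and, for every $n$,*
$$
\|G^*_{\Psi,n}-G_\Psi\|_\infty\ge\tfrac12\ \text{ a.s.},\qquad \mathrm{opt}_n(C,\Psi)\ge\tfrac14. \tag{5}
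$$

*(b) For every positive sequence $r_n\to0$ there are an absolutely continuous sum-regular copula $C$ and margins $\mathbf F$ such that $\mathrm{err}_n(C,\Psi,\mathbf F)$ and $\mathrm{opt}_n(C,\Psi)$ are at least $r_n$ for all large $n$.*

*In both cases $\mathrm{err}_n(C,\Sigma)=O(n^{-1/2})$.*

**Theorem 4.2.** *Let $d=3$.*

*(a) There is an absolute constant $K$ such that, for every copula $C$, every aggregation function $\Psi$ and all $n\ge2$,*
$$
\mathrm{err}_n(C,\Psi)\le K\,\frac{\sqrt n\;\mathrm{opt}_n(C,\Sigma)}{(\log n)^{1/6}}.
$$

*(b) There are an $\varepsilon$-perturbed sum $\Psi$, an absolutely continuous sum-regular copula $C$ and margins $\mathbf F$ such that $\mathrm{err}_n(C,\Psi,\mathbf F)$ and $\mathrm{opt}_n(C,\Psi)$ are at least $c(\log n)^{-8}$ for all large $n$.*

*(c) For the same $\Psi$, there are a copula $C$ with $\mathrm{err}_n(C,\Sigma)=O(n^{-1/2}(\log n)^7)$ and margins $\mathbf F$ for which (5) holds.*

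**Corollary 4.3.** *The following statement is true if and only if $d\le3$: every $d$-dimensional copula with $\mathrm{err}_n(C,\Sigma)=O(n^{-1/2})$ satisfies $\mathrm{err}_n(C,\Psi)\to0$ for all aggregation functions $\Psi$.*

**Remark 4.4.**

(a) These results mark the limits of the consistency statement in Mainik's Corollary 4.10. For $d\ge4$, its absolute continuity assumption cannot be replaced by sum-regularity, and the two assumptions together yield no rate.

(b) Theorem 4.2(a) is also a lower bound for sums. If $d=3$ and the Iman–Conover error for some $\Psi$ stays bounded away from zero, then $\mathrm{opt}_n(C,\Sigma)$ is at least a positive multiple of $n^{-1/2}(\log n)^{1/6}$. So part (c) must contain a logarithmic factor.

The proofs rest on two geometric results, which are proved in Section 4.1.

**Proposition 4.5.** *Let $d\ge3$. There is $h\in C^1(\mathbb R^{d-1})$, with arbitrarily small $C^1$ norm, such that for all $g\in\mathcal G$ and $0<\delta\le1/2$,*
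$$
\lambda\{w\in W:|h(w)-g(w)|\le\delta\}\le
\begin{cases}K\delta,&d\ge4,\\ K\delta\log^7(1/\delta),&d=3.\end{cases}
$$

**Proposition 4.6.** *For every finite Borel measure $\mu$ on $[-1,1]^3$ and $0<\delta<1$,*
$$
\omega_{\rm mon}(\mu,\delta)\le K\,\frac{\omega_\Sigma(\mu,\delta)}{\delta\,(\log(1/\delta))^{1/6}}.
$$

*Proof of Theorem 4.1 and Theorem 4.2(b),(c).* Take $h$ from Proposition 4.5, and put $\Phi(x)=\bar x-h(\operatorname{pr}x)$ and $\Psi=d\,\Phi$. Choose $h$ so small that $|h|\le1/(8d)$ and $\Psi$ is an $\varepsilon$-perturbed sum.

*The models.* For $|s|\le1/(8d)$, lift Lebesgue measure on $\mathbb R^{d-1}$ to the surface $\{\Phi=s\}$ along $\operatorname{pr}$. Let $\sigma_s$ be its restriction to $[-1,1]^d$. For each $j$, the surface is a graph over the coordinates other than $x_j$. In these coordinates the lifted measure has density $1/\partial_j\Phi\in[2d/3,2d]$. So the marginal densities of $\sigma_s$ are at most $K$.

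They are also at least $c$ on $[-1,1]$. To see this, fix $i\ne j$ and $x_i=t\in[-1,1]$. Let each of the $d-2$ coordinates other than $x_i,x_j$ lie within $1/(4d)$ of $-t/(2(d-2))$. Since $|\Sigma(x)|\le1/4$ on the surface, this forces $|x_j|\le1$.

For a probability measure $\gamma$ on $[-1/(8d),1/(8d)]$, let $\mu$ be the normalization of $\int\sigma_s\,\gamma(ds)$. Let $\mathbf F$ and $C$ be its margins and its copula. Each $F_i:[-1,1]\to[0,1]$ is bi-Lipschitz, and $C$ is absolutely continuous if $\gamma$ is. By (1), (2) and (4),
$$
\omega_\Sigma(P_C,\delta)\le K\omega_\Sigma(\mu,\delta)\le K\sup_{g\in\mathcal G}\int\lambda\{w\in W:|h(w)+s-g(w)|\le\delta\}\,\gamma(ds). \tag{6}
$$
For $d\ge4$, Proposition 4.5 shows that $C$ is sum-regular for every $\gamma$. Lemma 2.1 then gives the stated rate for sums.

*Two lower bounds.* Let $T_i=\Lambda^{-1}\circ F_i$ and $L=\{\Phi\le0\}$, so that $T$ maps $\mu$ to $\nu_C$. Each $T_i$ is Hölder continuous with exponent $1/3$, and $n^{-2/3}=o(\delta_n)$. By (2), $T$ therefore maps $\{|\Phi|\le n^{-2}\}$ into $S_{\delta_n}(TL)$ for large $n$. Lemma 2.2 with $q=T^{-1}$ gives
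$$
\mathrm{opt}_n(C,\Psi)\ge\tfrac14\,\mu(|\Phi|\le n^{-2}).
$$
Next, condition on the ranks and on the samples of the margins $2,\dots,d$. Then $\tilde X_1^{(k)}$ is an order statistic, with density at most $Kn$. As $\partial_1\Phi\ge1/(2d)$, we get $P(|\Phi(\tilde X^{(k)})|\le n^{-2})\le K/n$. Comparing the masses that $G_\Psi$ and $G^*_{\Psi,n}$ give to $[-dn^{-2},dn^{-2}]$ yields
$$
2\,\mathrm{err}_n(C,\Psi,\mathbf F)\ge\mu(|\Phi|\le n^{-2})-K/n.
$$
The total masses of the $\sigma_s$ lie in $[c,K]$. Hence, for large $n$,
$$
\min\{\mathrm{err}_n(C,\Psi,\mathbf F),\mathrm{opt}_n(C,\Psi)\}\ge c\,\gamma([-n^{-2},n^{-2}])-K/n. \tag{7}
$$

*Choice of $\gamma$.* First let $\gamma$ be the point mass at zero, so that $G_\Psi=1_{[0,\infty)}$. The synthetic points have Lebesgue densities and almost surely avoid $\{\Psi=0\}$. Thus $G^*_{\Psi,n}$ has no jump at zero, which gives the first part of (5). The second part follows from Lemma 2.2, since $T\{\Phi=0\}\subset S_{\delta_n}(TL)$ for every $n$. Together with (6) and Lemma 2.1, this proves Theorems 4.1(a) and 4.2(c).

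For Theorem 4.1(b), choose an absolutely continuous $\gamma$ with $\gamma([-n^{-2},n^{-2}])/(r_n+1/n)\to\infty$, and apply (7).

For Theorem 4.2(b), let $\gamma_j$ be uniform on $[-2^{-j},2^{-j}]$, $j\ge5$. For $\gamma=\gamma_j$ and $\delta\le1/2$, the integral in (6) is at most $Kj^7\delta$. If $\delta\ge2^{-j}$, this is immediate from Proposition 4.5. If $\delta<2^{-j}$, Fubini's theorem bounds the integral by
$$
2^j\delta\,\lambda\{w\in W:|h(w)-g(w)|\le2^{1-j}\}\le Kj^7\delta.
$$
So the mixture $\gamma=c\sum_{j\ge5}j^{-9}\gamma_j$ gives a sum-regular copula. It satisfies $\gamma([-n^{-2},n^{-2}])\ge c(\log n)^{-8}$, and (7) completes the proof. ∎

*Proof of Theorem 4.2(a) and Corollary 4.3.* Let $\delta=n^{-1/6}\ge\delta_n$. By (1) and Lemma 2.2,
$$
\omega_\Sigma(\nu_C,\delta)/\delta\le2\,\omega_\Sigma(\nu_C,\delta_n)/\delta_n\le K\sqrt n\,\mathrm{opt}_n(C,\Sigma).
$$
For $d=3$, combining this with (3) and Proposition 4.6 proves Theorem 4.2(a), and hence the corollary. For $d=2$, use Remark 3.3 in place of Proposition 4.6. For $d\ge4$, Theorem 4.1(a) is a counterexample. ∎

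### 4.1 Proofs of the geometric results

*Proof of Proposition 4.5.* Choose a $C^1$ function $\varphi:\mathbb R^{d-1}\to[0,1]$ that equals one on $[0,1]^{d-1}$ and vanishes outside $(-1,2)^{d-1}$. Put
$$
\eta_k=k^{-5/4},\qquad a_k=2^{-k}\eta_k,\qquad\chi=3^{d-1},\qquad\beta=2\chi.
$$
For coefficients $\xi_{k,z}\in[-1,1]$, define
$$
f_k(w)=a_k\sum_{z\in\mathbb Z^{d-1}}\xi_{k,z}\,\varphi(2^kw-z),\qquad
h^{(k)}=\sum_{k_0\le j<k}f_j,\qquad h=\sum_{j\ge k_0}f_j.
$$
At most $\chi$ terms of $f_k$ are non-zero at any point. Hence $|h-h^{(k)}|\le\beta a_k$ and $|\nabla f_k|\le K\eta_k$. For any coefficients, $h$ is thus $C^1$, with norm as small as we wish if $k_0$ is large. We also require $12\beta\eta_{k_0}\le1$.

*A martingale.* Let the coefficients be independent with density $(1-|s|)_+$. At each $w$, one of the level-$k$ bumps equals one. So $\sum_{j\ge k}f_j(w)$ is the sum of some $a_k\xi_{k,z}$ and an independent variable. It has a density $p_{k,w}$ that is bounded by $a_k^{-1}$, has Lipschitz constant at most $a_k^{-2}$, and vanishes outside $[-\beta a_k,\beta a_k]$. For $g\in\mathcal G$ put
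$$
M_k(g)=\int_Wp_{k,w}\big(g(w)-h^{(k)}(w)\big)\,dw,\qquad M_k^*=\sup_{g\in\mathcal G}M_k(g)\le\lambda(W)/a_k.
$$
These quantities depend only on the levels below $k$. Since $p_{k,w}(s)=E\,p_{k+1,w}(s-f_k(w))$, the average of $M_{k+1}(g)$ over level $k$ is $M_k(g)$. Since $\mathcal G$ is closed under adding constants,
$$
\lambda\{w\in W:|g-h^{(k)}|\le2\beta a_k\}\le\int_{-3\beta a_k}^{3\beta a_k}M_k(g+s)\,ds\le6\beta a_kM_k^*. \tag{8}
$$

*Choice of one level.* We fix the coefficients level by level, keeping the densities $p_{k,w}$ as defined above. Suppose that the levels below $k$ are fixed, and let level $k$ be random. Splitting $W$ into dyadic cubes $Q$ of side $2^{-k}$ gives $M_{k+1}(g)=\sum_QY_Q$, where
$$
0\le Y_Q\le b_k:=2^{-k(d-1)}/a_{k+1}.
$$
The variable $Y_Q$ depends only on those $\xi_{k,z}$ for which $z$ is within maximum distance one of the index of $Q$. Sorting the indices modulo 3 therefore gives $\chi$ classes, each consisting of independent variables. Hölder's inequality over the classes and the bound $e^{\eta s}\le1+(e^\eta-1)s$ on $[0,1]$ yield
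$$
E\exp\Big(\frac{\eta_kM_{k+1}(g)}{\chi b_k}\Big)\le\exp\Big(\frac{(e^{\eta_k}-1)M_k(g)}{\chi b_k}\Big).
$$
As $e^{\eta_k}-1\le\eta_k(1+\eta_k)$, Markov's inequality shows that
$$
M_{k+1}(g)\le(1+\eta_k)M_k^*+\chi b_ky/\eta_k \tag{9}
$$
with probability at least $1-e^{-y}$. Take $\tau=\eta_ka_{k+1}$ and $y=1+\log|\mathcal G_\tau|$. By a union bound, we can fix level $k$ so that (9) holds for all $g\in\mathcal G_\tau$. Lemma 3.1 gives $y\le Kk2^k\eta_k^{-2}$, so the last term in (9) is at most
$$
K2^{-k(d-3)}k\,\eta_k^{-4}=K2^{-k(d-3)}k^6.
$$

*Passing to all of $\mathcal G$.* Let $g\in\mathcal G$, and let $g'\in\mathcal G_\tau$ be as in Lemma 3.1. Truncating $g$ or $g'$ does not change the integrand of $M_{k+1}$, because $|h^{(k+1)}|+\beta a_{k+1}<1$. The two integrands thus differ by at most $\tau a_{k+1}^{-2}=\eta_k/a_{k+1}$. The integrand for $g$ vanishes outside the set bounded in (8) at level $k+1$. Hence
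$$
M_{k+1}(g)\le M_{k+1}(g')+6\beta\eta_kM_{k+1}^*.
$$
Taking the supremum and rearranging, we obtain
$$
M_{k+1}^*\le(1+K\eta_k)M_k^*+K2^{-k(d-3)}k^6. \tag{10}
$$
Since $\sum\eta_k<\infty$, it follows that $M_k^*\le K$ for $d\ge4$, and $M_k^*\le Kk^7$ for $d=3$.

Finally, let $a_{k+1}<\delta\le a_k$ with $k\ge k_0$. Then $a_k\le4\delta$ and $k\le\log_2(1/\delta)$. Also $|h-g|\le\delta$ implies $|g-h^{(k)}|\le2\beta a_k$, so (8) gives the claim. Values $\delta>a_{k_0}$ are covered by enlarging $K$. ∎

*Proof of Proposition 4.6.* Normalize $\mu\ne0$ so that $\omega_\Sigma(\mu,\delta)=\delta$. By (1) and Lemma 3.2, for every $s\ge\delta$,
$$
\omega_\Sigma(\mu,s)\le2s,\qquad\text{and $s$-thin sets have mass at most }4s. \tag{11}
$$
In particular the total mass is bounded, so we may assume that $\delta$ is smaller than a suitable absolute constant. Fix a lower layer $L$, write $\Phi=\Phi_L$ and $h=h_L$, and put
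$$
B=\{x\in[-1,1]^3:|\Phi(x)|\le\delta\},\qquad\ell=\log(1/\delta),\qquad b=\lceil\ell^{1/3}\rceil,\qquad N=\lceil\ell^{1/6}\rceil.
$$
By (4), it suffices to prove $\mu(B)\le K\ell^{-1/6}$. An *$s$-cell* is a cube $s(z+[0,1)^3)$ with index $z\in\mathbb Z^3$.

**Step 1: few cells carry little mass.** We claim that, for $s\ge\delta$, the part of $B$ in any $M$ $s$-cells has mass at most $Ks\sqrt M$.

Order the cells by $z\prec z'$ if $z_1'-z_1\ge4$ and $z_2'-z_2\ge4$. The part of $B$ in an antichain is $4s$-thin in the coordinates $1,2$. The part of $B$ in a chain is $4s$-thin in the coordinates $1,3$. Indeed, within a chain, $y_1-x_1>4s$ forces $y_2-x_2>3s$. If also $y_3-x_3>4s$, then $\Phi(y)-\Phi(x)\ge3s>2\delta$, which is impossible on $B$.

Remove chains with at least $\sqrt M$ elements as long as possible. The remaining cells split by height into at most $\sqrt M$ antichains. This uses at most $2\sqrt M$ thin sets, and (11) proves the claim.

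**Step 2: a scale at which $B$ is mostly flat.** Let $\kappa$ be a smooth even probability density supported in the unit disc. For $r\le1$ put $h_r=h*r^{-2}\kappa(\cdot/r)$ and
$$
\Delta_r(w)=\int_{|v|_\infty\le2r}\big(h(w+v)-h_r(w)-v\cdot\nabla h_r(w)\big)^2dv.
$$
On $[-4,4]^2$, $\Delta_r$ is unchanged if we replace $h$ by $f=(h-h(0))\zeta$, where $\zeta$ is a fixed smooth cutoff equal to one on $[-7,7]^2$. We have $\|\nabla f\|_2\le K$. For $|v|_\infty\le2r$,
$$
|e^{i\xi\cdot v}-\hat\kappa(r\xi)(1+i\xi\cdot v)|\le K\min\{r^2|\xi|^2,1\}.
$$
Summing over $r=1,\frac12,\frac14,\dots$ and using Plancherel's theorem, we get
$$
\sum_rr^{-4}\int_{[-4,4]^2}\Delta_r\le K\int|\hat f(\xi)|^2\sum_r\min\{r^2|\xi|^4,r^{-2}\}\,d\xi\le K\|\nabla f\|_2^2\le K.
$$
We can therefore fix a dyadic $r\in[\delta^{1/2},\delta^{1/4}]$ with $\int_{[-4,4]^2}\Delta_r\le Kr^4/\ell$. For small $\delta$ we have $r/b\ge\delta$, $Nr\le1$, $b\ge10$ and $N\ge21$.

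For $s\ge\delta$, the projections under $\operatorname{pr}$ of the $s$-cells meeting $B$ have bounded overlap, because $|\Phi|\le2s$ on these cells. Each projection has area at least $s^2$, and diameter at most $2s$ in the maximum norm. For every $r$-cell $Q$ meeting $B$, choose $w_Q\in\operatorname{pr}Q$ at which $\Delta_r$ does not exceed its mean over $\operatorname{pr}Q$. Define the affine function
$$
A_Q(x)=\bar x-h_r(w_Q)-(\operatorname{pr}x-w_Q)\cdot\nabla h_r(w_Q).
$$
Its gradient is an average of gradients of $\Phi$, so it has non-negative entries with sum one. The difference $\Phi-A_Q$ is 2-Lipschitz for the maximum norm and depends only on $w=\operatorname{pr}x$. Moreover,
$$
\sum_Q\int_{\operatorname{pr}Q}(\Phi-A_Q)^2\,dw\le\sum_Q\Delta_r(w_Q)\le Kr^2/\ell. \tag{12}
$$

Call $x\in B\cap Q$ *rough* if $|A_Q(x)|>4r/b$. In that case $|\Phi-A_Q|>r/b$ on the whole $(r/b)$-cell containing $x$, and this cell lies in $Q$. By (12) and bounded overlap, there are at most $Kb^4/(\ell r^2)$ such cells. Step 1 gives
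$$
\mu(\text{rough points})\le Kb/\sqrt\ell. \tag{13}
$$

**Step 3: directions parallel to an axis.** Put $\rho=(N-3)r$. Call $x\in B$ *degenerate* if $|\Phi(x\pm\rho e_i)|\le4r$ for some coordinate vector $e_i$ and some sign. By monotonicity, $|\Phi|\le4r$ on the whole segment from $x$ to that point. The $i$-th projection of the segment contains an interval $[s,s+9r]$ with $s\in(\rho/2)\mathbb Z\cap[-2,2]$.

The degenerate points with a given pair $(i,s)$ form a set that is $8r$-thin in the other two coordinates. Suppose otherwise that $y_j-x_j>8r$ for both $j\ne i$. Compare the point of the segment of $y$ with $i$-th coordinate $s+9r$ and the point of the segment of $x$ with $i$-th coordinate $s$. The first exceeds the second by more than $8r$ in every coordinate. Their $\Phi$-values then differ by more than $8r$, a contradiction. There are at most $K/\rho$ pairs $(i,s)$, so (11) gives
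$$
\mu(\text{degenerate points})\le K/N. \tag{14}
$$

**Step 4: fitting sum layers to the rest.** Let $B'$ consist of the points of $B$ that are neither rough nor degenerate. Sort the $r$-cells meeting $B'$ into at most $KN/r$ classes according to
$$
z_1-z_2,\qquad(z_1-z_3)\bmod N,\qquad z_1\bmod5.
$$
Take distinct cells $z,z'$ of one class, containing points $x,y\in B'$ respectively. Put $a=z_1'-z_1=z_2'-z_2$ and $a'=z_3-z_3'$. Then $a+a'$ is a multiple of $N$. It is not zero, since otherwise $z'=z+a\mathbf 1$ with $|a|\ge5$, and the two cells could not both meet $B$. After exchanging the cells if necessary, $a+a'\ge N$.

If $a'\le2$, then $x+\rho e_1\le y+3r\mathbf 1$. If $a\le2$, then $x-\rho e_3\ge y-3r\mathbf 1$. In either case $x$ would be degenerate. Hence $a\ge3$ and $a'\ge3$.

A class can thus be listed as $Q_1,\dots,Q_p$ so that, at each step, the first two indices increase by at least 3 and the third decreases by at least 3. Let $x^j$ be the centre of $Q_j$, and write $A_j=A_{Q_j}$. Then $|A_j(x^j)|\le4r/b+r/2\le r$. With $(\theta_1,\theta_2,\theta_3)=(1,1,-2)$, define
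$$
q_i(s)=(s-x_i^j)\,\partial_iA_j+\tfrac13A_j(x^j)+3jr\theta_i\qquad\text{for }|s-x_i^j|\le r.
$$
For each $i$ these intervals are disjoint. They move to the right with $j$ for $i=1,2$, and to the left for $i=3$. The first two terms together are at most $4r/3$ in absolute value, and $\partial_iA_j\ge0$. Hence $q_i$ is non-decreasing on the union of the intervals, and it extends to a non-decreasing function on $\mathbb R$.

By construction, $\sum_iq_i(x_i)=A_j(x)$ whenever $|x-x^j|_\infty\le r$. For $x\in B'\cap Q_j$ this applies to both points $x\pm(5r/b)\mathbf 1$. At these points $A_j$ equals $A_j(x)\pm5r/b$, while $|A_j(x)|\le4r/b$. So the part of $B'$ in the whole class lies in the single shell $S_{5r/b}(\{\sum_iq_i(x_i)\le0\})$. By (11), its mass is at most $10r/b$. Summing over the classes gives $\mu(B')\le KN/b$.

Together with (13) and (14), this yields
$$
\mu(B)\le K\Big(\frac b{\sqrt\ell}+\frac1N+\frac Nb\Big)\le K\ell^{-1/6}.\qquad∎
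$$

## 5 Examples

We first place the copula of Theorem 4.1(a) among the notions of extreme negative dependence.

**Remark 5.1.** That copula has no atoms, and no two distinct points of its support are comparable. Hence $\int C\,dP_C=0$, so it minimizes the multivariate Kendall's tau. In dimension two this property characterizes countermonotonicity, under which a sum can be constant. Here, in contrast, sum-regularity implies that $\sum_iq_i(U_i)$ has no atom for any strictly increasing $q_i:\mathbb R\to\mathbb R$.

The function $\Psi$ in Theorem 4.1 comes from a probabilistic argument. In higher dimension the same effect occurs for an ordinary loss function: five losses $x_i$, each converted at its own exchange rate $y_i$.

**Proposition 5.2.** *Let $d=10$ and $\Psi(x,y)=\sum_{i=1}^5x_i^+y_i^+-1$. There is a sum-regular copula $C$ with $\theta:=P_C(\Psi=0)>0$. For uniform margins, $\|G^*_{\Psi,n}-G_\Psi\|_\infty\ge\theta/2$ a.s. for every $n$.*

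*Proof.* We first show that, for $L\in\mathcal T_{10}$, Borel functions $|u|,|v|\le1$ and $|t|\ge2$,
$$
\Big|\int_{L\cap[0,1]^{10}}u(x)v(y)e^{itx\cdot y}\,dx\,dy\Big|\le K|t|^{-5/2}\log|t|. \tag{15}
$$
The argument is the standard dyadic decomposition for triangular truncation (cf. Kwapień and Pełczyński, 1970).

Write $L=\{f(x)\le g(y)\}$ with $f$ non-decreasing. Replacing $f$ by $f+\tau(x_1-1)$ and letting $\tau\downarrow0$, we may assume that $f$ has a continuous distribution function $H$ under Lebesgue measure on $[0,1]^5$. Then $H(f(x))$ is uniform, and within the cube $L$ equals $\{H(f(x))<H(g(y))\}$ up to a null set.

Split this set according to the first binary digit at which the two numbers differ. For each digit we get a union of products $A_m\times B_m$, with the $A_m$ pairwise disjoint and the $B_m$ pairwise disjoint. By Plancherel's theorem and Cauchy–Schwarz, this union contributes at most
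$$
(2\pi/|t|)^{5/2}\sum_m\sqrt{\lambda(A_m)\lambda(B_m)}\le(2\pi/|t|)^{5/2}.
$$
The pairs that agree in the first $J$ digits have measure $2^{-J}$. Taking $J=\lceil3\log_2|t|\rceil$ proves (15).

Now choose a smooth $\alpha\ge0$ with compact support in $(0,1)^5$ and $\alpha(5^{-1/2}\mathbf 1)>0$. Let $\phi_\tau$ be the $N(0,\tau^2)$ density, and let $\mu_\tau$ have the density
$$
\varrho_\tau(x,y)=\alpha(x)\alpha(y)\phi_\tau(x\cdot y-1)=\frac1{2\pi}\int e^{-\tau^2t^2/2-it}\,\alpha(x)\alpha(y)e^{itx\cdot y}\,dt.
$$
As $\tau\to0$, $\mu_\tau$ converges weakly to a non-zero finite measure $\mu$ on $\{x\cdot y=1\}$.

The derivative of $\alpha(x)\alpha(y)e^{itx\cdot y}$ in the direction $\mathbf 1$ is a sum of four terms $u(x)v(y)e^{itx\cdot y}$ with $\|u\|_\infty\|v\|_\infty\le K(1+|t|)$. By (15),
$$
\Big|\frac d{ds}\mu_\tau(L+s\mathbf 1)\Big|=\Big|\int_{L+s\mathbf 1}\mathbf 1\cdot\nabla\varrho_\tau\Big|\le K+K\int_2^\infty t^{-3/2}\log t\,dt\le K.
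$$
Hence $\mu_\tau(S_{2\delta}(L))\le K\delta$, uniformly in $\tau$ and $L$. By (4), there is an open set between $S_\delta(L)$ and $S_{2\delta}(L)$. The portmanteau theorem gives $\omega_\Sigma(\mu,\delta)\le K\delta$.

Applied to coordinate half-spaces, this shows that $\mu$ has bounded marginal densities $f_i$. Scale $\mu$ so that $f_i\le1/2$, and let $\theta$ be its total mass. Then
$$
P_C=\mu+(1-\theta)^{-9}\prod_{i=1}^{10}(1-f_i(u_i))\,du
$$
has uniform margins on $[0,1]^{10}$, and $P_C(\Psi=0)=\theta$. The second term has a bounded density, so by (4) it gives mass $O(\delta)$ to shells. Thus $C$ is sum-regular.

For uniform margins, $G_\Psi$ jumps by $\theta$ at zero. The synthetic points almost surely avoid the Lebesgue null set $\{\Psi=0\}$, so $G^*_{\Psi,n}$ has no jump there. ∎

## 6 Conclusions

For independent i.i.d. marginal samples, the rate $n^{-1/2}$ for sums, uniformly over the margins, guarantees consistency of the Iman–Conover method for all monotone aggregation functions exactly in dimensions two and three. In dimension three the guaranteed rate is only logarithmic. From dimension four on, an arbitrarily small $C^1$ change of the sum can destroy consistency, and no other estimator restores it uniformly over the margins. For $d\ge3$, the neighbourhood condition for a given $\Psi$ therefore cannot be inferred from the one for sums alone.

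The copulas used here are constructed for the purpose, and we do not claim that standard parametric families behave in this way. Two quantitative questions remain open. The optimal power of $1/\log n$ in dimension three lies between $1/6$ and $8$. The least dimension in which the separation of Proposition 5.2 occurs for an aggregation function that is polynomial on the unit cube lies between four and ten.
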